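# Collusion among sellers who sell only once: exact thresholds for dynamic pricing competition with a long planning horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In many revenue management markets a seller holds one item and leaves as soon as it is sold. We ask whether such sellers can collude. There are $N$ sellers, who post public prices up to a common reservation price, and the numbers of buyers in different periods are independent and identically distributed. Let $\beta$ be the discount factor times the probability that no buyer arrives. For unimodal demand, we determine exactly when the infinite-horizon game has subgame perfect equilibrium payoffs above the limit of the finite-horizon option values. With two sellers, or with binary demand, the condition is $\beta\ge 1/2$. If three or more buyers can arrive together, it is $\beta>3/8$ for three sellers and $\beta>1/3$ for four or more. Thus additional sellers can make collusion possible. Below the threshold, salvage payments at a distant deadline have a vanishing effect on profits. Above it, suitably chosen history-dependent salvage payments, however small, sustain a fixed gain over long horizons. For arbitrary demand, $\beta<1/N$ rules out collusion, and this bound is sharp.

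## 1 Introduction

Ticket resellers and hosts with one room for a given night revise their prices while watching their rivals on a common platform. Each of them makes a single sale. The usual explanation of tacit collusion seems not to apply, since a seller who undercuts the others takes the next buyer and is gone before anyone can retaliate.

Sun [15] studies this market with an infinite horizon and finds its symmetric Markov equilibrium. Fadavi [11] adds a deadline and constructs equilibria in which each seller earns its *option value*, the profit from waiting to be served last. She observes numerically that these equilibria approach Sun's as the deadline recedes. We ask when this limit is the only possible outcome for profits, and when the finite-horizon prediction survives a small change in what happens at the deadline.

The cheapest seller stays in the market only if no buyer comes. The relevant measure of patience is therefore $\beta=\delta q_0$, where $\delta$ is the discount factor and $q_0$ is the probability of zero demand. Call an equilibrium *collusive* if some seller earns more than its option value, and let $b\le\infty$ be the largest possible demand in one period. For unimodal demand, including the Poisson, binomial and geometric distributions, we prove the following.

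| Market | The infinite-horizon game has a collusive equilibrium if and only if |
|---|---|
| $\min(N-1,b)=1$ | $\beta\ge 1/2$ |
| $\min(N-1,b)=2$ | $\beta>3/8$ |
| $\min(N-1,b)\ge3$ | $\beta>1/3$ |

The table allows all mixed, asymmetric and history-dependent strategies. When $\beta<1/2$, collusion requires at least three sellers, and they must sometimes be treated unequally. The same numbers separate stable from unstable finite-horizon markets.

Section 2 reviews earlier work. Section 3 sets out the model and the results, which are proved in Section 4. Section 5 gives numerical values, and Section 6 concludes.

## 2 Related Literature

### 2.1 Static Models

Within one period, a seller's chance of selling depends only on the rank of its price. This resembles Varian's model of sales [16] and the all-pay auction with several prizes. Baye, Kovenock and de Vries [5] and Barut and Kovenock [4] characterize the equilibria of those games, and we borrow their practice of examining the two ends of each support. Here a better rank is not always desirable, because a seller may regret a cheap sale when demand turns out to be high. We also need sharp bounds for approximate equilibria.

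### 2.2 Dynamic Models

Dudey [10] and Martínez-de-Albéniz and Talluri [14] solve finite-horizon price competition with fixed inventories when buyers arrive one at a time. Deneckere and Peck [9] treat a continuum of sellers. The closest works are [15] and [11], from which we take the model, the option value and the competitive equilibrium. The oligopoly uniqueness result of [15] concerns symmetric Markov strategies, and [11] concerns a fixed deadline without salvage.

In repeated games, Friedman's trigger strategies [12] give the familiar threshold $1-1/N$ for Bertrand competition. Brock and Scheinkman [7] show that under capacity constraints the effect of $N$ is not monotone, because entry changes the severity of the punishment. Bernheim and Madsen [6] show that cartels may benefit from random prices. The firms in these models sell in every period.

We use several ideas from this literature: the recursive treatment of equilibrium payoffs [1], rewards through future favoured status [2], and jointly controlled lotteries [3]. Fudenberg and Levine [13] relate infinite-horizon equilibria to approximate finite-horizon equilibria, and Conlon [8] shows that very small departures from optimality can support cooperation over a long horizon.

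Our contribution is the exact threshold for sellers who exit after one sale. To our knowledge, neither collusion in this model nor the thresholds $3/8$ and $1/3$ have been described before.

## 3 Methodology

### 3.1 The Model and Notation

There are $N\ge2$ sellers with one unit each. The reservation price is normalized to $1$. In each period the remaining sellers simultaneously post prices in $[0,1]$. Then $D$ buyers arrive, where $D$ is independent and identically distributed across periods. They buy the cheapest units, with ties broken uniformly at random, and unserved buyers leave. Past prices and sales are public. Strategies are arbitrary measurable behavior strategies, and SPE stands for subgame perfect equilibrium. We use the following notation.

- $q_k=\Pr(D=k)$ and $Q_n=\Pr(D\ge n)$. We assume $0<q_0<1$.
- $b=\sup\{k:q_k>0\}$.
- $\delta\in(0,1)$ is the discount factor, and $\beta=\delta q_0$.
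- $G(n,\infty)$ is the infinite-horizon game with $n$ sellers.
- $G(n,T,\eta)$ is any $T$-period game in which each unsold seller receives, at date $T+1$, a salvage payment in $[0,\eta]$. The payment is a commonly known measurable function of the history. The game of [11] is $G(n,T,0)$.

Demand is *unimodal* if $q_0\le\dots\le q_j\ge q_{j+1}\ge\cdots$ for some $j\ge0$. In that case $q_k>0$ for all $k\le b$.

Let $\tau_n$ be the first period in which cumulative demand reaches $n$. The option values are
$$V(n,T)=E[\delta^{\tau_n-1};\ \tau_n\le T],\qquad V_n=E[\delta^{\tau_n-1}]=\lim_{T\to\infty}V(n,T).$$
They are nonincreasing in $n$, and $V_n$ is strictly decreasing if $q_1>0$. They satisfy
$$V(n,T)=\beta V(n,T-1)+\sum_{k=1}^{n-1}q_k\delta V(n-k,T-1)+Q_n, \tag{1}$$
and $V_n$ satisfies the stationary form of (1). A seller who always posts $1$ sells by period $\tau_n$, so every SPE payoff is at least the option value. We call the excess the seller's *gain*.

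#### 3.1.1 The One-Period Game

Fix $n\ge2$ and numbers
$$0\le c_1\le\dots\le c_{n-1}<1=c_n=c_{n+1}=\cdots.$$
For $k<n$, the number $c_k$ is the discounted value of remaining after $k$ rivals have sold. The *stationary* vector is $c_k=\delta V_{n-k}$.

Suppose rival $j$ is served after a given seller with probability $y_j$, independently across rivals. Let $Z_k(y)$ be the probability that at most $k-1$ rivals are served before that seller. Define
$$\Phi(p,y)=\sum_{k\ge1}q_k(p-c_k)Z_k(y).$$
This function is symmetric and multi-affine in $y$, and nondecreasing in $p$. It satisfies $\Phi(p,0)=-Q_n(1-p)\le0$. The *stage payoff* of seller $i$ against independent random prices $p_j$ is
$$s_i(p)=\int_0^1\Phi\Big(p,\big(\Pr(p_j>p)+\xi\Pr(p_j=p)\big)_{j\ne i}\Big)\,d\xi ,$$
where $\xi$ is its tie-breaking draw. If positive demand leads to the values $c$, its total payoff from $p$ is
$$\sum_{k\ge1}q_kc_k+s_i(p)+\beta\,E[\text{continuation payoff after zero demand}]. \tag{2}$$
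When $c$ consists of discounted option values, (1) and (2) show that the gain from $p$ is $s_i(p)$ plus $\beta$ times the expected gain after zero demand.

The first lemma is essentially due to [15] and [11]. We include a proof because its formulas are needed later.

**Lemma 1.** *The one-period game has a symmetric equilibrium with stage payoff $0$. It is atomless unless $c_k$ is constant on $\{k\ge1:q_k>0\}$.*

Playing this equilibrium after every history, with $c$ given by option values, is an SPE of $G(n,T,0)$ and of $G(n,\infty)$ with zero gains. We call it *competitive play*.

#### 3.1.2 Limits on Collusive Gains

The next lemma reduces comparisons at any price to comparisons at the reservation price. It deals with the fact that $\Phi$ need not be monotone in $y$.

**Lemma 2.** *Let $Y$ be a random vector with $Y\le y'$ coordinatewise, and let $\rho\in[0,1]$. If $E\,\Phi(1,Y)\le\rho\,\Phi(1,y')$, then $E\,\Phi(p,Y)\le\rho\max\{\Phi(p,y'),0\}$ for every $p\in[0,1]$. The hypothesis always holds for $\rho=1$.*

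An *$\varepsilon$-profile* consists of price distributions $F_i$ and numbers $u_i$ such that
$$s_i(p)\le u_i\ \text{ for every }p,\qquad s_i(p)\ge u_i-\varepsilon\ \text{ for $F_i$-almost every }p.$$
Here $u_i$ represents the gain of seller $i$, and $\varepsilon$ is the largest available future reward.

**Lemma 3.** *In an $\varepsilon$-profile, $u_i\le u_j+\varepsilon$ for all $i,j$.*

**Lemma 4.** *Let $c$ be stationary and $M>0$. Suppose there is a sequence of $\varepsilon$-profiles along which $u_1\to M$ and $\varepsilon\to\beta M$.*

1. *For every demand distribution, $\beta\ge1/n$.*
2. *For unimodal demand, one of the following holds:*
   - $\beta\ge1/2$;
   - *$\beta>3/8$, $n\ge3$ and $b\ge2$;*
   - *$\beta>1/3$, $n\ge4$ and $b\ge3$.*
3. *For unimodal demand, if $F_1=\dots=F_n$ in each profile, then $\beta\ge1/2$.*

#### 3.1.3 Collusive Phases in Duopoly and Oligopoly

A *collusive phase* lasts one period. It specifies price distributions and a rule for what follows zero demand: either another collusive phase, or competitive play with gain $0$. Positive demand leads to the values $c$. A phase is *enforceable* if no seller benefits from changing its price in that period.

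**Lemma 5.** *Let $n=2$, $q_1>0$, $c_1\le\delta$ and $\beta\ge1/2$. Suppose the next collusive phase gives both sellers the gain $M'>0$. If $M'\le M\le2\beta M'$ and $M<q_1(1-\delta)/2$, there is an enforceable symmetric phase giving both the gain $M$.*

With three or four sellers, we let one seller be the *leader* and the others *followers*. A follower occasionally posts the reservation price and, if it is alone in doing so, becomes the next leader. The leader occasionally posts a very low price and may thereby keep its position.

**Lemma 6.** *Let demand be unimodal, $n\in\{3,4\}$ and $b\ge n-1$. Suppose $\beta\le1/2$, and let $\lambda>1$ satisfy $\beta/\lambda>n/(4(n-1))$. There are $\bar M>0$ and a neighborhood $U$ of the stationary vector with the following property.*

*Let $c\in U$ and $0<m'\le M'\le M\le\min\{\lambda M',\bar M\}$. Suppose the next collusive phase gives its leader, who may be any seller, the gain $M'$ and each follower the gain $m'$. Then there is an enforceable phase giving its leader $M$ and each follower some $m\in(0,M)$. The number $m$ does not depend on $m'$.*

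The constants have a short explanation when $M'=M$. A follower can undercut the leader's lowest price, so $m\ge M-\beta M$. A follower can also shade the top price, which roughly doubles its stage payoff there, so $m\le2\beta M$. Together these require $\beta\ge1/3$. With three sellers, the leader's own temptation to shade the top price gives the further bound $m\le M/4+\beta M$, which requires $\beta\ge3/8$.

#### 3.1.4 Competition with Unimodal Demand

Put
$$\nu=\min\{N-1,\,b,\,3\},\qquad \theta=\frac{\nu+1}{4\nu}\in\Big\{\frac12,\frac38,\frac13\Big\}.$$
Call the market *subcritical* if $\beta<\theta$, or if $\beta=\theta$ and $\nu\ge2$.

**Proposition 1.** *Let demand be unimodal. If the market is subcritical, every SPE of $G(N,\infty)$ gives every seller exactly $V_N$. Otherwise some SPE gives every seller strictly more than $V_N$.*

The next result is the finite-horizon counterpart.

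**Proposition 2.** *Let demand be unimodal.*

1. *If the market is subcritical, the largest gain over all games $G(N,T,1)$, all their SPE and all sellers tends to $0$ as $T\to\infty$.*
2. *If $\beta>\theta$, there are $g,C>0$, depending only on $(N,q,\delta)$, with the following property. For every $\eta\in(0,1]$ and $T\ge C(1+\log(1/\eta))$, some game $G(N,T,\eta)$ has an SPE in which every seller earns at least $V(N,T)+g$.*

Call an SPE *strongly symmetric* if, after every history, all remaining sellers use the same price distribution.

**Proposition 3.** *Let demand be unimodal. The game $G(N,\infty)$ has a strongly symmetric collusive SPE if and only if $\beta\ge1/2$.*

#### 3.1.5 Competition with General Demand

Without unimodality the threshold can be lower, but it is never below $1/N$.

**Proposition 4.** *For any demand distribution, if $\beta<1/N$, every SPE of $G(N,\infty)$ gives every seller $V_N$, and the conclusion of Proposition 2(1) holds. If demand is supported on $\{0,N-1\}$ and $\beta\ge1/N$, then $G(N,\infty)$ has a collusive SPE.*

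For comparison, we record when the reservation price itself can be sustained.

**Proposition 5.** *Suppose $q_1>0$. The game $G(N,\infty)$ has an SPE in which almost surely every sale takes place at price $1$ if and only if*
$$\frac{V_1+\dots+V_n}{n}\ \ge\ 1-q_0+\beta V_n\qquad\text{for }n=2,\dots,N. \tag{3}$$

Since $V_n\to0$, condition (3) fails for large $N$. Additional sellers therefore destroy full collusion, although they can make partial collusion possible.

## 4 Appendix

We first introduce notation for the proofs. For scalar $y$, write $Z_k(y)$ and $\varphi(p,y)$ for the values of $Z_k$ and $\Phi(p,\cdot)$ at $(y,\dots,y)$. Let $r=n-1$. Let $K$ be binomial with parameters $n-2$ and $1-y$, and put $\pi_k(y)=\Pr(K=k-1)$. Define
$$S(y)=\sum_{k\ge1}q_kZ_k(y),\qquad R(y)=\sum_{k\ge1}q_k\pi_k(y),\qquad H(p,y)=\sum_{k\ge1}q_k(p-c_k)\pi_k(y).$$
Then $H$ is the derivative of $\Phi$ in one coordinate at $(y,\dots,y)$. Moreover, $\partial_p\varphi=S$, $\partial_y\varphi=rH$ and $\partial_pH=R$.

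For $s\ge0$ and $y\in(0,1]$, let $P_s(y)$ be the solution $p$ of $\varphi(p,y)=s$. Thus
$$P_s(y)=\frac{s+\sum_{k\ge1}q_kc_kZ_k(y)}{S(y)},\qquad P_s'(y)=-\frac{rH(P_s(y),y)}{S(y)}. \tag{4}$$

Finally, for $1\le k\le n-1$ and $0\le x\le n-1$, put
$$a_k=q_k(1-c_k),\qquad h(x)=\sum_{i=1}^xa_{n-i},\qquad \bar h(x)=\frac{h(0)+\dots+h(x)}{x+1}.$$
Then $\Phi(1,y)=E\,h(J)$, where $J$ is the number of rivals served after the seller.

### A.1 Proof of Lemma 1

We have $Z_k(y)=\Pr(K\le k-2)+y\pi_k(y)$. For $0<y<1$, log-concavity of the binomial distribution shows that $\pi_k/Z_k$ is strictly decreasing on $1\le k\le n$. It is zero for $k\ge n$. Since $p-c_k$ is nonincreasing in $k$, Chebyshev's covariance inequality with weights $q_kZ_k$ gives
$$S(y)H(p,y)\ge R(y)\varphi(p,y). \tag{5}$$
The inequality is strict unless $c_k$ is constant on $\{k\ge1:q_k>0\}$. Its weak form extends to $y=1$ by continuity.

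In the nonconstant case, (4) and (5) show that $P_0$ is strictly decreasing. Let each seller draw $y$ uniformly and post $P_0(y)$. Every price in the range of $P_0$ earns $0$. A lower price earns $\varphi(p,1)<0$, and a higher one earns $\varphi(p,0)\le0$.

In the constant case, let every seller post that constant. A lower price has a negative stage payoff. If a higher price is available, then $Q_n=0$, and that price never sells. ∎

Note also that if $q_1>0$ and $s>0$, then (5) gives $H(P_s(y),y)>0$ on $(0,1]$. Hence $P_s$ is strictly decreasing.

### A.2 Proof of Lemma 2

We first show that $y\le y'$ implies
$$Z_k(y)Z_l(y')\le Z_l(y)Z_k(y')\qquad\text{for }k<l. \tag{6}$$
By continuity, and by changing one coordinate at a time, it suffices to consider interior vectors that differ only in their first coordinate. Let $C_k$ be the probability that at most $k-1$ of the other rivals are served earlier, with $C_0=0$. Then
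$$Z_k(y)=C_k\big(y_1+(1-y_1)C_{k-1}/C_k\big).$$
The distribution function of a sum of independent Bernoulli variables is log-concave, so $C_{k-1}/C_k$ is nondecreasing in $k$. The ratio $(y_1+(1-y_1)x)/(y_1'+(1-y_1')x)$ is nondecreasing in $x$. This proves (6).

For $1\le k<n$ put
$$\psi_k=\frac{E\,Z_k(Y)}{Z_k(y')},\qquad w_k=a_kZ_k(y'),\qquad f_k=\frac{p-c_k}{1-c_k},$$
with $\psi_k=0$ if the denominator vanishes. By (6), $\psi_k\in[0,1]$ is nondecreasing. The sequence $f_k$ is nonincreasing. The hypothesis says that $\sum_k w_k(\psi_k-\rho)\le0$, which is automatic for $\rho=1$. Also,
$$E\,\Phi(p,Y)=\sum_kw_kf_k\psi_k-Q_n(1-p),\qquad \Phi(p,y')=\sum_kw_kf_k-Q_n(1-p).$$
If no $f_k$ is positive, the first expression is nonpositive and we are done. Otherwise let $l$ be the last index with $f_l>0$.

1. Suppose $\psi_l\le\rho$. Since $f_k\psi_k\le f_k\psi_l$ for every $k$, we get $E\,\Phi(p,Y)\le\psi_l\Phi(p,y')$, which suffices.
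2. Suppose $\psi_l>\rho$, and let $j\le l$ be the first index with $\psi_j>\rho$. Then $f_j>0$, and $f_k(\psi_k-\rho)\le f_j(\psi_k-\rho)$ for every $k$. Multiplying by $w_k$ and summing gives $E\,\Phi(p,Y)\le\rho\,\Phi(p,y')$. ∎

### A.3 Proof of Lemma 3

Every $u_j$ is nonnegative, because $s_j(1)\ge0$. Letting prices increase to $p$ gives
$$\Phi\big(p,(\Pr(p_l\ge p))_{l\ne j}\big)\le u_j. \tag{7}$$
This also holds at $p=0$, where the left side is nonpositive.

Let $\ell$ be the minimum of the support of $F_i$. There are prices $p\ge\ell$, equal or arbitrarily close to $\ell$, with $s_i(p)\ge u_i-\varepsilon$. Let $y'$ have coordinate $1$ for seller $j$ and coordinates $\Pr(p_l\ge\ell)$ for $l\ne i,j$. Every vector in the integral defining $s_i(p)$ is at most $y'$. Lemma 2 with $\rho=1$ and continuity in $p$ therefore give
$$u_i-\varepsilon\le\max\{\Phi(\ell,y'),0\}.$$
Since $\Pr(p_i\ge\ell)=1$ and $\Phi$ is symmetric, (7) gives $\Phi(\ell,y')\le u_j$. ∎

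### A.4 Proof of Lemma 4

**Step 1: the highest price.** Consider one $\varepsilon$-profile. Let $z$ be the largest point in the union of the supports, and put $\alpha_j=\Pr(p_j=z)$.

Suppose at most one $\alpha_j$ is positive. Choose the seller $j$ with the atom or, if there is none, any seller whose support contains $z$. Evaluating $s_j$ at $z$, or along suitable prices tending to $z$, gives $u_j-\varepsilon\le\Phi(z,0)\le0$. Lemma 3 then gives $u_1\le2\varepsilon$.

Otherwise we say that there is a *tie*. Put
$$t_j=\int_0^1\Phi(z,\xi\alpha_{-j})\,d\xi,\qquad e_j=\Phi(z,\alpha_{-j}).$$
By (7), $e_j\le u_j$ for every $j$. If $\alpha_j>0$, then $t_j\ge u_j-\varepsilon$.

Let $J_j$ be the number of rivals of $j$ who post $z$. With the price argument $z$ replaced by $1$, the expressions for $t_j$ and $e_j$ become $E\,\bar h(J_j)$ and $E\,h(J_j)$. For $\rho<1$, Lemma 2 therefore gives
$$\alpha_j>0\ \text{ and }\ E\,\bar h(J_j)\le\rho\,E\,h(J_j)\quad\Longrightarrow\quad u_j\le\frac{\varepsilon}{1-\rho}. \tag{8}$$

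**Step 2: arbitrary demand.** Since $h$ is nondecreasing and $h(0)=0$, we have $\bar h(x)\le\frac{x}{x+1}h(x)$. Suppose there is a tie. If $\alpha_1>0$, then (8) gives $u_1\le n\varepsilon$. If $\alpha_1=0$, a seller $j$ with an atom has $J_j\le n-2$. Hence $u_j\le(n-1)\varepsilon$, and Lemma 3 again gives $u_1\le n\varepsilon$.

Without a tie, $u_1\le2\varepsilon\le n\varepsilon$. Passing to the limit gives $M\le n\beta M$, which proves part 1.

From now on demand is unimodal.

**Step 3: the case $q_0<1/3$ is impossible.** Put $\chi=q_0/(1-q_0)<1/2$. We claim that $\bar h(x)\le(1-\chi)h(x)$ for all $x$. Since
$$h(x)-\bar h(x)=\frac1{x+1}\sum_{i=1}^xi\,a_{n-i},$$
we must show that the mean of $i$ under the weights $a_{n-i}$ is at least $\chi(x+1)$. The factor $1-c_{n-i}$ is increasing in $i$, so it suffices to prove this for the weights $q_{n-i}$.

Consider the indices $k\in\{n-x,\dots,n-1\}$. If at most one of them has $q_k\ge q_0$, unimodality makes $q_k$ nonincreasing on these indices. The mean is then at least $(x+1)/2$.

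Otherwise put $q_k'=\min\{q_k,q_0\}$. This sequence is nonincreasing, and its sum over these indices is at least $2q_0$. Hence
$$\sum_{i=1}^xi\,q_{n-i}\ge\frac{x+1}{2}\sum_{i=1}^xq'_{n-i}\ge(x+1)q_0\ge\chi(x+1)\sum_{i=1}^xq_{n-i}.$$
This proves the claim.

If there is a tie, (8) and Lemma 3 give $u_1\le\varepsilon(1+1/\chi)=\varepsilon/q_0$. Without a tie, $u_1\le2\varepsilon\le\varepsilon/q_0$. In the limit $M\le\delta M$, a contradiction.

**Step 4: the case $q_0\ge1/3$.** Here $q_1\ge q_2\ge\cdots$. Indeed, $q_k<q_{k+1}$ for some $k\ge1$ would imply $q_0\le q_k<q_{k+1}$, and these three numbers would sum to more than $1$.

The values $c_1,\dots,c_{n-1}$ are strictly increasing. So $a_k$ is nonincreasing, and strictly decreasing while it is positive. It follows that $h$ is convex and
$$\bar h(x)\le h(x)/2,\quad\text{with strict inequality if }x\ge2\text{ and }h(x)>0. \tag{9}$$
By Step 1 and (8), we have $u_1\le2\varepsilon$ unless there is a tie with $\alpha_1=0$. That exception cannot occur in a symmetric profile, which proves part 3.

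For part 2, assume $\beta<1/2$. Far enough along the sequence $u_1>2\varepsilon$, so there is a tie with $\alpha_1=0$. Relabel the other sellers so that $\alpha_2$ is the largest atom, and pass to a subsequence along which $(z,\alpha)$ converges.

In each profile, $t_2\ge u_2-\varepsilon\ge u_1-2\varepsilon$ and $e_2\le u_2\le t_2+\varepsilon$. The quantities $t_2,e_2,e_1$ are polynomials in $(z,\alpha)$. At the limit point we therefore have $\alpha_1=0$, $\alpha_2=\max_l\alpha_l$, and
$$t_2\ge(1-2\beta)M>0,\qquad e_2\le t_2+\beta M,\qquad e_1\le M. \tag{10}$$

Let $d\le n-2$ be the number of indices $l\ge3$ with $\alpha_l>0$ at the limit. If $h(d)=0$, Lemma 2 with $\rho=0$ gives $t_2\le0$, contrary to (10). Thus $h(d)>0$. In particular, $d\ge1$, $n\ge3$ and $b\ge n-d\ge2$.

1. *Suppose $d=1$*, say $\alpha_3>0$. Then $a_{n-2}>a_{n-1}>0$ and $E\,\bar h(J_2)=\alpha_3a_{n-1}/2$, whereas
$$E\,h(J_1)=(\alpha_2+\alpha_3)a_{n-1}+\alpha_2\alpha_3(a_{n-2}-a_{n-1})>2\alpha_3a_{n-1}.$$
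Apply Lemma 2 with some $\rho<1/4$ to $Y=(0,\xi\alpha_3,0,\dots)$ and $y'=(\alpha_2,\alpha_3,0,\dots)$, where $\xi$ is uniform. It gives $t_2\le\rho\max\{e_1,0\}<M/4$. By (10), $\beta>3/8$.

2. *Suppose $d\ge2$*, so that $n\ge4$. The event $J_2=d$ has positive probability. By (9) and Lemma 2, we have $t_2\le\rho(t_2+\beta M)$ for some $\rho<1/2$. Thus $t_2<\beta M$, and (10) gives $\beta>1/3$.

   If $b\ge3$, we are done. If $b=2$, then $n-d=2$ and $h(x)=0$ for $x<d$. We may then take $\rho=1/(d+1)\le1/3$. This gives $t_2\le\beta M/2$, so $\beta\ge2/5>3/8$. ∎

### A.5 Proof of Lemma 5

Put $s=M-\beta M'>0$ and $\alpha=2s/a_1\in(0,1)$. Since $\varphi(1,\alpha)=2s>s$, we have $P_s(\alpha)<1$. Each seller draws $y$ uniformly, posts $1$ if $y<\alpha$, and posts $P_s(y)$ otherwise. After zero demand, collusion continues if both prices lie in $[P_s(1),P_s(\alpha)]\cup\{1\}$. Otherwise play becomes competitive.

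Every price in this set has stage payoff $s$, and hence gain $s+\beta M'=M$. Every other price has stage payoff at most $2s$ and leads to gain $0$ afterwards. Finally, $2s\le M$ because $M\le2\beta M'$. ∎

### A.6 Proof of Lemma 6

Since $q_0>\beta>1/3$, we have $q_1\ge q_2\ge\dots\ge q_r>0$. Choose $U$ so that the differences $c_{k+1}-c_k$, for $1\le k\le r$, are bounded away from zero on $U$. Put
$$\kappa=\frac{r-1}{2r},\qquad \beta'=\frac{\beta M'}{M}\in[\beta/\lambda,\beta].$$
Because $r\in\{2,3\}$,
$$\frac12\ge\beta'\ge\frac\beta\lambda>\frac{r+1}{4r}=\frac{1-\kappa}2\ge\kappa. \tag{11}$$
All estimates below hold as $M\to0$, uniformly over $c\in U$ and the admissible $M',m'$.

**Step 1: parameters.** Define $\alpha$ by $\varphi(1,\alpha)=M$, so that $M=ra_r\alpha+O(\alpha^2)$. In the following vectors the first coordinate refers to the leader. Define
$$
\begin{aligned}
t&=\int_0^1\Phi\big(1,(0,\xi\alpha,\dots,\xi\alpha)\big)d\xi&&=(\kappa+O(\alpha))M,\\
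e&=\Phi\big(1,(0,\alpha,\dots,\alpha)\big)&&=(2\kappa+O(\alpha))M,\\
m&=t+\beta(1-\alpha)^{r-1}M'&&=(\kappa+\beta'+O(\alpha))M,\\
s&=M-\beta r\alpha(1-\alpha)^{r-1}m'&&=(1+O(\alpha))M,\\
s_0&=s-\beta(1-\alpha)^rM'&&=(1-\beta'+O(\alpha))M.
\end{aligned}
$$
Note that $m$ does not involve $m'$, and that $s<M$.

Write $P=P_s$. The number $H_1=H(P(1),1)=q_1(P(1)-c_1)$ is at least $q_1q_2(c_2-c_1)$. Let $\Delta$ solve the linear equation
$$m=s-\Delta+\beta m'\big[(r-1)\alpha(1-\alpha)^{r-2}+(1-\alpha)^{r-1}\Delta/H_1\big]. \tag{12}$$
Then $\Delta=(1-\kappa-\beta'+O(\alpha))M$. We have $r(1-2\kappa)=1$, so (11) implies that $r(1-\kappa-\beta')$ lies in a compact subinterval of $(0,1)$. For small $M$, (11) therefore gives
$$0<s_0<m<M,\qquad e<m,\qquad 0<r\Delta<s. \tag{13}$$

**Step 2: price distributions.** Put $z=P(\alpha)$, which is less than $1$ because $s<M$. Put $\ell=P_{s_0}(1)$, which lies in $(0,P(1))$. Define
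$$\bar y(y)=y-\frac{\Delta}{H(P(y),y)},\qquad \alpha\le y\le1.$$
We show that $\bar y$ is increasing and that $\bar y(\alpha)\ge0$.

First, $\partial_yH\ge0$ wherever $H>0$. Write $A_k=q_k(p-c_k)$. Then $A_k\ge A_{k+1}$ whenever $A_k\ge0$, and $H>0$ implies $A_1>0$.

- For $n=3$, we have $\partial_yH=A_1-A_2\ge0$.
- For $n=4$, put $X_1=yA_1+(1-y)A_2$ and $X_2=yA_2+(1-y)A_3$. Then $H=yX_1+(1-y)X_2$ and $\partial_yH=2(X_1-X_2)$. If $A_2\ge0$, then $X_1\ge X_2$. If $A_2<0$, then $X_2\le0$, and $H>0$ forces $X_1>0$.

Using (4), (5) and (13), we obtain
$$\bar y'=1+\frac{\Delta\,\partial_yH}{H^2}-\frac{r\Delta R}{SH}\ \ge\ 1-\frac{r\Delta}{s}\ >\ 0.$$

Next, $(1-z)S(\alpha)=M-s=O(\alpha^2)$ and $S(\alpha)\ge q_r\alpha$. Hence $z=1-O(\alpha)$ and $H(z,\alpha)=a_r+O(\alpha)$. Consequently, for small $M$,
$$\frac{\Delta}{H(z,\alpha)}=\big(r(1-\kappa-\beta')+O(\alpha)\big)\alpha<\alpha,$$
which gives $\bar y(\alpha)>0$.

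The following distributions are therefore well defined.

- Each follower draws $y$ uniformly, posts $1$ if $y<\alpha$, and posts $P(y)$ otherwise. Its *designated* prices are $[P(1),z)\cup\{1\}$.
- The leader has an atom of size $\Delta/H_1=1-\bar y(1)$ at $\ell$ and an atom of size $\bar y(\alpha)$ at $z$. Its remaining mass is spread so that its price exceeds $P(y)$ with probability $\bar y(y)$, for $\alpha<y\le1$. Its designated prices are $\{\ell\}\cup[P(1),z]$.

**Step 3: transitions.** Suppose demand is zero and every price is designated. If exactly one follower posted $1$, it leads the next phase. If no follower posted $1$ and the leader posted $\ell$, the leader leads again. In every other case play becomes competitive.

**Step 4: incentives.** The leader's stage payoff is $s$ on $[P(1),z]$ and $s_0$ at $\ell$. By the definitions of $s$ and $s_0$, its gain is $M$ in both cases. Any other price has stage payoff at most $\varphi(P(1),1)=s$ if it is below $P(1)$, and at most $\varphi(1,\alpha)=M$ if it is above $z$. Such a price leads to competitive play, so it is unprofitable.

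Since $\Phi$ is affine in the leader's coordinate, a follower's stage payoff at $P(y)<z$ is
$$s-(y-\bar y(y))H(P(y),y)=s-\Delta.$$
Its gain there is $m$, by (12). At price $1$ its gain is $t+\beta(1-\alpha)^{r-1}M'=m$.

All other prices lead to competitive play. A follower's stage payoff is at most $s_0$ below $\ell$, at most $s-\Delta$ on $(\ell,P(1))$, and at most $e$ on $(z,1)$. Each bound is at most $m$, by (12) and (13). At $\ell$ and at $z$ a follower can tie only with the leader, so its stage payoff is the average of the two one-sided limits. This is also at most $m$. ∎

### A.7 Proof of the uniqueness statements in Propositions 1–4

Let $X_n(T)$ be the set of all sellers' payoffs in all SPE of all games $G(n,T,1)$. Its elements lie in $[V(n,T),1]$. Put
$$L_n=\limsup_{T\to\infty}\ \sup X_n(T)-V_n\ \ge0.$$
Assume that demand is unimodal and the market is subcritical, or else that $\beta<1/N$. We show by induction that $L_n=0$ for $n\le N$. A monopolist earns at most $V(1,T)+\delta^T$, so $L_1=0$.

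Suppose $L_k=0$ for $k<n$, but $M=L_n>0$. Choose equilibria with $T\to\infty$ in which seller 1's payoff tends to $V_n+M$. Consider the continuation payoffs after the first period, including those that follow deviations. With $k<n$ sellers left, they are uniformly within $o(1)$ of $V_k$. With $n$ sellers left, they lie in $[V_n-o(1),\,V_n+M+o(1)]$.

Let $U_i(p)$ be seller $i$'s payoff from the first-period price $p$, and compute $s_i$ with the stationary vector. By (1) and (2), there is a sequence $\zeta\to0$ such that
$$s_i(p)-\zeta\le U_i(p)-V_n\le s_i(p)+\beta M+\zeta\qquad\text{for all }i,p.$$
Let $u_i$ be the equilibrium payoff minus $V_n$, plus $\zeta$. The equilibrium payoff is at least $U_i(p)$ for every $p$, with equality almost surely. So the first-period distributions form a $(\beta M+2\zeta)$-profile, and $u_1\to M$.

Each alternative in Lemma 4(2) contradicts subcriticality, and Lemma 4(1) contradicts $\beta<1/N$. Thus $L_n=0$. This proves Proposition 2(1) and its counterpart in Proposition 4.

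An SPE of $G(N,\infty)$, restricted to its first $T$ periods, is an SPE of a game $G(N,T,1)$ whose salvage payments are the continuation payoffs. Its payoffs therefore belong to $X_N(T)$ for every $T$, so they equal $V_N$. This proves the uniqueness statements in Propositions 1 and 4.

Strong symmetry is inherited by subgames and by these restrictions. Repeating the argument within that class, with Lemma 4(3), proves the necessity of $\beta\ge1/2$ in Proposition 3. ∎

### A.8 Proof of the existence statements in Propositions 1–3

**Infinite horizon.** Suppose the market is not subcritical. If $\beta\ge1/2$, put $n=2$. Otherwise put $n=\nu+1\in\{3,4\}$, so that $\beta>n/(4(n-1))$. With fewer than $n$ sellers, play is competitive.

With $n$ sellers, use Lemma 5 or Lemma 6 with $M'=M$ small. In Lemma 6 take $m'=m$, which is possible because $m$ does not depend on $m'$. The phase then enforces itself.

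If $n=2$, the phase starts as soon as two sellers remain. If $n\ge3$, the first period with $n$ sellers is used to choose a leader. The sellers play the equilibrium $F$ of Lemma 1, which is atomless since $b\ge2$. If demand is zero, the leader is the seller numbered
$$\sum_j\lfloor nF(p_j)\rfloor \pmod n.$$
This number is uniform whatever any one seller posts, so incentives in that period are unchanged. In either case, all sellers have a common gain $g_0$ when their number first equals $n$, and $\beta M/n\le g_0\le M$.

Put $W_k=V_k$ for $k<n$ and $W_n=V_n+g_0$. For $n<k\le N$, define $W_k$ by the stationary form of (1). Induction gives
$$(\delta q_1)^{k-n}g_0\le W_k-V_k\le g_0\qquad(n\le k\le N). \tag{14}$$
For small $M$, the sequence $W_k$ is therefore decreasing. With $k>n$ sellers, let play follow Lemma 1 with $c_j=\delta W_{k-j}$, regardless of past prices. By (2), this yields the payoff $W_k$.

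No one-period deviation is profitable after any history, so these strategies form an SPE. By (14), $W_N>V_N$. When $n=2$, the SPE is strongly symmetric. This completes the proofs of Propositions 1 and 3.

**Finite horizon.** Suppose $\beta>\theta$. If $\beta>1/2$, take $n=2$ and $\lambda=2\beta$. Otherwise take $n=\nu+1$, and choose $\lambda>1$ as in Lemma 6. Choose $\bar M>0$ small enough and $T_0$ large enough that:

- for $T>T_0$, Lemma 5 or 6 applies to the vector $c_k=\delta V(n-k,T-1)$ and to gains up to $\bar M$;
- $V(k,T)-V(k+1,T)>\bar M$ for all $1\le k<N$ and $T\ge T_0$.

These choices do not involve $\eta$. Define
$$M_{T_0}=m_{T_0}=\min\{\beta^{T_0}\eta,\bar M\},\qquad M_T=\min\{\lambda M_{T-1},\bar M\}\quad(T>T_0).$$

In the last $T_0$ periods, play is competitive. Each remaining seller receives the salvage payment $\beta^{-T_0}M_{T_0}\le\eta$ if a collusive phase was due to start with $T_0$ periods left and no buyer has come since. Otherwise the payment is zero. Prices in those periods cannot affect this payment, so incentives are unchanged. A collusive phase due at $T_0$ thus has gain $M_{T_0}$ for each of the $n$ sellers.

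For $T>T_0$, apply Lemma 5 or 6 successively with $M'=M_{T-1}$ and $M=M_T$. In Lemma 6, use $m'=m_{T-1}$ and call the resulting follower's gain $m_T$. Choose the first leader as above.

With $k>n$ sellers, use Lemma 1 with continuation values $W(k,T)$ defined by (1). As in (14), $0\le W(k,T)-V(k,T)\le\bar M$. These values are therefore decreasing in $k$, and the strategies form an SPE.

We have $M_T=\bar M$ once $T\ge T_0+\log_\lambda(\bar M/M_{T_0})$. If the horizon exceeds this bound by at least $N$, every seller's gain is at least
$$g=(\delta q_1)^{N-n}\beta\bar M/n.$$
This proves Proposition 2(2). ∎

### A.9 Proof of sharpness in Proposition 4

Let demand be supported on $\{0,N-1\}$. All sellers post $1$ as long as $N$ sellers remain and nobody has deviated. Otherwise play is competitive. Conforming yields the gain
$$\frac{N-1}{N}\cdot\frac{a_{N-1}}{1-\beta}>0.$$
Undercutting yields a gain of at most $a_{N-1}$. The first quantity is at least the second when $\beta\ge1/N$. ∎

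### A.10 Proof of Proposition 5

Suppose $n$ sellers always post $1$. The $k$-th sale occurs in period $\tau_k$, so their total profit is $V_1+\dots+V_n$, shared equally. If deviations are followed by competitive play, the supremum of the payoffs from undercutting is $1-q_0+\beta V_n$. Hence (3) is sufficient.

Conversely, suppose all sales take place at price $1$. The lowest price sells with positive probability, so on the equilibrium path all sellers post $1$ almost surely. Since $q_1>0$, each number $n\le N$ of sellers occurs with positive probability. At such a history, each seller can secure arbitrarily close to $1-q_0+\beta V_n$ by undercutting once and posting $1$ thereafter. This gives (3). ∎

## 5 Numerical Results

We use the values $\delta=0.9$ and reservation price $40$ from the experiments in [11].

For binary demand, [11] considers $q_0=0.2,\ 0.4,\ 0.6,\ 0.8$. In the first two cases the limiting option value is the only infinite-horizon SPE payoff, for every $N$. In the last two cases collusive equilibria exist for every $N\ge2$, and Proposition 2(2) applies.

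For Poisson demand with mean $\mu$, Proposition 1 gives the following conditions.

| Sellers | A collusive SPE of $G(N,\infty)$ exists if and only if |
|---|---|
| $N=2$ | $\mu\le\ln1.8\approx0.588$ |
| $N=3$ | $\mu<\ln2.4\approx0.875$ |
| $N\ge4$ | $\mu<\ln2.7\approx0.993$ |

At $\mu=0.9$, for example, two or three sellers cannot collude, but four can.

The value $\mu=0.5$ used in [11] lies in the collusive region for every $N\ge2$. The next table evaluates (3) at this value.

| $n$ | Option value | Profit if all post 40 | Supremum of profit from undercutting |
|---|---|---|---|
| 2 | 28.78 | 31.72 | 31.45 |
| 3 | 23.77 | 29.07 | 28.71 |
| 4 | 19.63 | 26.71 | 26.46 |
| 5 | 16.22 | 24.61 | 24.59 |
| 6 | 13.39 | 22.74 | 23.05 |

Up to five sellers can sustain the reservation price in the infinite-horizon game. With five, they earn about 52% more than the limit of the finite-horizon option values.

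## 6 Conclusions

Sellers who sell only once can collude, provided that periods without buyers are frequent enough. For unimodal demand, the exact threshold for $\delta q_0$ is $1/2$, $3/8$ or $1/3$, and it never rises when a seller is added. Below it, the option value is the only infinite-horizon equilibrium payoff, and it approximates every long finite-horizon market with salvage payments up to the reservation price. Above it, the finite-horizon prediction can be overturned by arbitrarily small history-dependent payments at the deadline.

Our uniqueness results concern payoffs, and equilibrium strategies need not be unique. The gains constructed for $\beta<1/2$ may be small, and we have not determined the largest attainable gain. Proposition 2 does not cover the boundary case $\nu=1$, $\beta=1/2$. For demand that is not unimodal, we have found the sharp universal bound $1/N$, but the threshold for each individual distribution remains open.

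## References

[1] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.

[2] S. Athey and K. Bagwell. Optimal collusion with private information. *RAND Journal of Economics* 32, 2001.

[3] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[4] Y. Barut and D. Kovenock. The symmetric multiple prize all-pay auction with complete information. *European Journal of Political Economy* 14, 1998.

[5] M. Baye, D. Kovenock and C. de Vries. It takes two to tango: equilibria in a model of sales. *Games and Economic Behavior* 4, 1992.

[6] B. D. Bernheim and E. Madsen. Price cutting and business stealing in imperfect cartels. *Econometrica* 85, 2017.

[7] W. Brock and J. Scheinkman. Price setting supergames with capacity constraints. *Review of Economic Studies* 52, 1985.

[8] J. Conlon. Cooperation for pennies: a note on ε-equilibria. *Journal of Economic Theory* 70, 1996.

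[9] R. Deneckere and J. Peck. Dynamic competition with random demand and costless search: a theory of price posting. *Econometrica* 80, 2012.

[10] M. Dudey. Dynamic Edgeworth–Bertrand competition. *Quarterly Journal of Economics* 107, 1992.

[11] N. Fadavi. Subgame perfect Nash equilibrium for dynamic pricing competition with finite planning horizon. arXiv:2208.02842, 2022.

[12] J. Friedman. A non-cooperative equilibrium for supergames. *Review of Economic Studies* 38, 1971.

[13] D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory* 31, 1983.

[14] V. Martínez-de-Albéniz and K. Talluri. Dynamic price competition with fixed capacities. *Management Science* 57, 2011.

[15] C.-J. Sun. Dynamic price dispersion in Bertrand–Edgeworth competition. *International Journal of Game Theory* 46, 2017.

[16] H. Varian. A model of sales. *American Economic Review* 70, 1980.
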